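\documentclass[11pt,onecolumn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Optimal Steady State and the Step-Size Limit\\ of Zero-Attracting LMS Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse variants of the Least Mean Square (LMS) algorithm, such as $l_0$-LMS, combine a gradient step with an attraction of small taps toward zero. This paper determines the best steady state over all monotone, sign-preserving attractors, of any shape and with any error-driven parameter schedule. We consider $L$ taps of which at most $Q=L^{\beta+o(1)}$ are non-zero, $0<\beta<1$, independent standard Gaussian input vectors, and a step size $\mu$ of order $1/(Q\ln(L/Q))$. For a system $\mathbf s$ and noise power $P_v$, the optimal mean square error is asymptotically the largest solution of
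\[
V=P_v+\sum_k s_k^2\,\one\{s_k^2\le \mu V\ln(L/Q)\}.
\]
An exact $l_0$ step, with a threshold proportional to the current error, attains this value on every such system without knowing $P_v$. No attractor gets below it within $\exp(Q^{1-\delta})$ iterations, as long as the error stays within a subpolynomial factor of $P_v$. In the worst case, the best filter therefore behaves like an LMS filter of length $2Q\ln(L/Q)$, and the step-size limit is $1/(Q\ln(L/Q))$ instead of $2/L$. Systems with coefficients of equal magnitude undergo an all-or-nothing transition with hysteresis.
\end{abstract}

\section{Introduction}

Echo paths and multipath channels have long impulse responses with few significant coefficients. A large family of adaptive filters exploits this by pulling small taps toward zero. It includes ZA-LMS and RZA-LMS \cite{CGH} and $l_0$-LMS \cite{GJM}.

Su, Jin, Gu and Wang \cite{SJGW} analyzed $l_0$-LMS by dividing the coefficients into large, small and zero ones. Under approximations on the distribution and the signs of the taps, they derived the steady-state mean square deviation (MSD) and minimized it over the strength of the attraction. They found that small coefficients limit the gain, and that the admissible step sizes are those of LMS.

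Both findings concern one attractor with fixed parameters. It remains to ask what zero attraction can achieve at all. Can a better shape, or a better parameter rule, remove the cost of the small coefficients? Can sparsity widen the range of step sizes, perhaps up to the limit $2/Q$ of a filter that knows the support? This paper answers both questions with sharp constants.

\subsection{Main contribution}

The first contribution is a lower bound for all zero attractors at once. Coefficients with $s_k^2<\mu V\ln(L/Q)$ cannot be retained while the mean square error (MSE) is $V$. Their energy adds to $V$, which raises the threshold further. A filter started from zero is held at or above the largest fixed point of this feedback for a nearly exponential time.

The second contribution is a filter that attains the bound on every sparse system. It is mean-square stable at step sizes that exceed the LMS limit by a power of $L$. Neither result assumes anything about the distribution or the signs of the taps.

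\subsection{Relation to other works}

The transient behavior of ZA-LMS was modeled in \cite{CRSB}. Wang, Mattingly and Lu \cite{WML} proved a scaling limit for a given Lipschitz attractor, with $\mu$ of order $1/L$ and over $O(L)$ iterations. These works do not optimize over attractors or reach the step sizes and time scales considered here.

Thresholding inside the loop is an established idea \cite{LLZ,FM}, and pruning with random reactivation appears in \cite{BKML}. The feature used here is that the threshold is proportional to the current error. The methods of \cite{HC,SWL,RKI} keep an auxiliary, unthresholded vector. They can learn faster, and our lower bound does not apply to them.

Our formulas have counterparts in batch compressed sensing with $2/\mu$ measurements. The worst-case MSD is the sparse limit of the noise sensitivity in \cite{DMM}. The critical value $2/\mu=2Q\ln(L/Q)$ is the conjectured algorithmic threshold of sparse regression; see \cite{GZ}. Our filters receive an unlimited number of fresh samples, so those results do not imply ours. Exponential lower bounds for sparse search are known for reversible Markov chains \cite{BWZ}. The present recursions need not be reversible or time-homogeneous. We use instead a leave-out (cavity) change of measure and the Gaussian H\"older inequality of \cite{CDP}.

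Section 2 describes the algorithms and Section 3 the setting. Section 4 states the results and Section 5 concludes. The theorems are proved in the appendices.

\section{Background}

\subsection{LMS and $l_0$-LMS}

The observation is $d_n=\mathbf x_n^{\rm T}\mathbf s+v_n$ with $\mathbf s\in\mathbb R^L$, and the error of the filter $\mathbf w_n$ is $e_n=d_n-\mathbf x_n^{\rm T}\mathbf w_n$. We normalize the input power $P_x$ to one. The general case follows on replacing $\mu$ by $\mu P_x$ and $P_v$ by $P_v/P_x$. Write
\[
\mathbf h_n=\mathbf w_n-\mathbf s,\qquad D_n=\E\|\mathbf h_n\|^2,\qquad V_n=P_v+\|\mathbf h_n\|^2 .
\]
For independent Gaussian input vectors, LMS requires $\mu<2/(L+2)$ and has
\begin{equation}\label{lms}
D^{\rm LMS}_\infty=\frac{\mu P_vL}{2-\mu(L+2)}.
\end{equation}
The $l_0$-LMS algorithm adds $\kappa g(w_{k,n})$ to the update of tap $k$, where $g(t)=-2\alpha\,{\rm sgn}(t)(1-\alpha|t|)_+$. Theorem 1 of \cite{SJGW} gives the same step-size condition for it.

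\subsection{General zero attractors}

We study the recursions
\begin{equation}\label{rec}
\mathbf y_n=\mathbf w_n+\mu e_n\mathbf x_n,\qquad w_{k,n+1}=\Phi_n(y_{k,n}),
\end{equation}
with $\mathbf w_0=\mathbf 0$ unless stated otherwise. A \emph{zero attractor} is a sequence of odd, nondecreasing maps $\Phi_n$ with $|\Phi_n(t)|\le|t|$. The map $\Phi_n$ may depend on $n$ and, in any jointly Borel way, on $e_0,\dots,e_n$. The rule may be designed with full knowledge of $\mathbf s$ and $P_v$.

The choice $\Phi(t)={\rm sgn}(t)(|t|-\kappa|g(t)|)_+$ is $l_0$-LMS in truncated form \cite{LLZ}: the attraction follows the gradient step and stops at zero. Truncated ZA-LMS and RZA-LMS, soft and hard thresholding, and their versions with error-driven parameters are also included. The untruncated recursion is not. It leaves the latest gradient noise on every tap, so that $D_{n+1}\ge L\mu^2(P_v+D_n)$ whatever $g$ is.

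\subsection{The exact $l_0$ filter}

The attractor that will prove optimal is
\begin{equation}\label{hard}
\Phi_n(t)=t\,\one\{|t|>\lambda\mu|e_n|\},\qquad
\lambda=1+\sqrt{2\ln\frac{L}{Q\sqrt\mu}} .
\end{equation}
Here $\mathbf w_{n+1}$ minimizes $\|\mathbf w-\mathbf y_n\|^2+\lambda^2\mu^2e_n^2\|\mathbf w\|_0$. A tap at zero becomes active exactly when $|x_{k,n}|>\lambda$. Hence large errors do not activate more taps than small ones.

\section{Preliminaries}

\subsection{Classification of unknown coefficients}

Let $\ell=\ln(L/Q)$. At MSE level $V$, a non-zero coefficient is \emph{small} if $s_k^2\le\mu\ell V$ and \emph{large} otherwise. To allow a margin $\delta\in(-1,1)$, define
\[
F_\delta(V)=P_v+\sum_k s_k^2\,\one\{s_k^2\le(1+\delta)\mu\ell V\},\qquad
V^\star_\delta=\max\{V:F_\delta(V)=V\}.
\]
The function $F_\delta$ is nondecreasing and takes finitely many values. Iterating it from $P_v+\|\mathbf s\|^2$ yields $V_\delta^\star$, and
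\begin{equation}\label{Fmax}
F_\delta(V)\le\max\{V,V^\star_\delta\}\quad\text{for all }V .
\end{equation}
The set of indices with $s_k=0$ is denoted by $\mathcal C_0$.

\subsection{Basic assumptions}

\begin{itemize}
\item[(i)] The vectors $\mathbf x_n\sim N(\mathbf 0,\mathbf I)$ and the noises $v_n\sim N(0,P_v)$, $P_v>0$, are all independent.
\item[(ii)] The system is deterministic with $\|\mathbf s\|_0\le Q$. As $L\to\infty$, $Q=L^{\beta+o(1)}$ for a fixed $\beta\in(0,1)$.
\item[(iii)] The step size is $\mu=\nu/(Q\ell)$ for a fixed $\nu>0$.
\end{itemize}
Assumption (i) is the independence model on which \eqref{lms} and \cite{SJGW} rest. Assumption (iii) selects the scale at which the worst-case MSD is comparable to $P_v$, as $\mu\asymp1/L$ does for LMS.

\section{Performance analysis}

Fix $\delta\in(0,1)$. The statements below hold for all sufficiently large $L$, uniformly in $\mathbf s$, $P_v$ and the attractor. An event holds \emph{with overwhelming probability} (w.o.p.) if its failure probability decays faster than every power of $L$.

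\subsection{A lower bound for all zero attractors}

\begin{theorem}\label{T1}
Let $K=L^{o(1)}$ and $P_v+\|\mathbf s\|^2\le KP_v$. For every zero attractor, with probability at least $1-\exp(-Q^{1-\delta})$,
\[
V_n\ge(1-\delta)V^\star_{-\delta}
\]
for all $n\le\exp(Q^{1-\delta})$ such that $\max_{m\le n}V_m\le KP_v$.
\end{theorem}

The proof is in Appendix \ref{AppB}.

\emph{Remark 1}: Over a short time, a small coefficient is nearly indistinguishable from a zero one. Only about $Q$ of the $L$ zero taps can be away from the origin at once. So small taps leave the origin at a rate of at most about $\mu Q/L$. An attractor never pushes outward, so they return at a rate of at least about $\mu\exp(-s_k^2/\mu V)$. The two rates are equal when $s_k^2=\mu\ell V$.

\subsection{Optimality of the exact $l_0$ filter}

\begin{theorem}\label{T2}
For every system satisfying (ii), the filter \eqref{rec}, \eqref{hard} obeys
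\[
P_v+D_n\le(1+\delta)V^\star_\delta+\|\mathbf s\|^2\exp(-n/L^{1+\delta})\qquad\text{for all }n\ge L^{1+\delta}.
\]
Over any polynomial number of iterations, $V_n\le C(P_v+\|\mathbf s\|^2)$ w.o.p., where $C=C(\beta,\nu)$.
\end{theorem}

The proof is in Appendices \ref{AppC} and \ref{AppD}.

\emph{Remark 2}: The last assertion shows that this filter has no large overshoot, so both theorems apply to it. The bounds match as $\delta\to0$, except where $V^\star_\delta$ jumps at $\delta=0$. Thus one attractor, which uses only $L$, $Q$ and $\mu$, is as good as any attractor designed for the particular system.

\subsection{Worst-case MSD and the step-size limit}

Call a system \emph{flat} if it has $Q$ non-zero coefficients of equal magnitude.

\begin{corollary}
Let $\nu<1$ and
\[
L_{\rm eff}=2Q\ln(L/Q),\qquad D^{\rm opt}=\frac{\mu P_vL_{\rm eff}}{2-\mu L_{\rm eff}} .
\]
The exact $l_0$ filter has $\limsup_nD_n\le(1+\delta)D^{\rm opt}$ on every $Q$-sparse system. On some flat system, every zero attractor has $\|\mathbf h_n\|^2\ge(1-\delta)D^{\rm opt}$ in the sense of Theorem \ref{T1}. If $\nu\ge1$, this lower bound holds with $D^{\rm opt}$ replaced by any fixed multiple of $P_v$.
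\end{corollary}

\begin{proof}
We have $D^{\rm opt}=\nu P_v/(1-\nu)$ and $V^\star_\epsilon\le P_v+(1+\epsilon)\nu V^\star_\epsilon$. For $\nu'=(1-\epsilon)\min\{\nu,1\}$, a flat system with $\|\mathbf s\|^2=\nu'P_v/(1-\nu')$ has $V^\star_{-\epsilon}=P_v/(1-\nu')$. Apply the theorems with a small $\epsilon$ in place of $\delta$.
\end{proof}

\emph{Remark 3}: This is formula \eqref{lms} with the filter length replaced by $L_{\rm eff}$. Sparsity widens the step-size range by the factor $L/L_{\rm eff}$. The remaining factor $2\ln(L/Q)$, relative to a filter that knows the support, cannot be removed by the choice of attractor.

\begin{corollary}
Let the system be flat, with $S=\|\mathbf s\|^2/P_v$ fixed.
\begin{itemize}
\item[(a)] If $\nu<S/(1+S)$, the exact $l_0$ filter has $D_n\le\delta P_v$ for all $n\ge L^{1+\delta}$.
\item[(b)] If $\nu>S/(1+S)$, every zero attractor has $\|\mathbf h_n\|^2\ge(1-\delta)\|\mathbf s\|^2$ in the sense of Theorem \ref{T1}.
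\item[(c)] If $\nu<S$ and $\mathbf w_0=\mathbf s$, the exact $l_0$ filter keeps $\|\mathbf h_n\|^2\le\delta P_v$ w.o.p.\ for any polynomial number of iterations.
\end{itemize}
\end{corollary}

\begin{proof}
For small $\epsilon$, we have $V^\star_\epsilon=P_v$ in (a) and $V^\star_{-\epsilon}=P_v+\|\mathbf s\|^2$ in (b). In (c), $\bar V=(1+2\eta)P_v$ satisfies $F_\eta(\bar V)+\eta\bar V\le\bar V$ for small $\eta$. Lemma \ref{round} in Appendix \ref{AppC}, started at time $(n-N_0)_+$, then gives $V_n\le\bar V$ by induction on $n$.
\end{proof}

\emph{Remark 4}: For $S/(1+S)<\nu<S$, parts (b) and (c) hold together. The filter can keep the solution but cannot find it from zero. An analysis that assumes the taps to be close to their targets detects only the first fact.

\section{Conclusion}

The best steady state that zero attraction can reach from a zero start is the largest fixed point of a scalar map. An error-scaled $l_0$ step attains it, and the resulting step-size limit is $1/(Q\ln(L/Q))$.

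The results are asymptotic and use independent input vectors. The lower bound covers truncated attractors up to the first large overshoot. The convergence time $L^{1+\delta}$ is not an improvement over LMS. Extending the results to tapped-delay-line inputs and to the untruncated recursion remains open.

\appendix

\section{Reduction to single taps}

Positive constants $c,C$ depend only on the fixed parameters. Since the attractors are odd, we may flip the signs of input coordinates and assume that all $s_k\ge0$. Put
\[
\xi_n=e_n/\sqrt{V_n},\qquad\tau_n=\mu\xi_n^2,\qquad a_n=\mu|e_n|,\qquad\mathbf u_n=\mathbf h_n/\sqrt{V_n}.
\]
Given the past, $(\xi_n,\mathbf x_n)$ is Gaussian, $\xi_n$ is standard, and ${\rm Cov}(\mathbf x_n,\xi_n)=-\mathbf u_n$. Hence, given the past and $\xi_n$,
\begin{equation}\label{step}
\mathbf y_n=\mathbf w_n-\tau_n\mathbf h_n+\boldsymbol\zeta_n,\qquad
\boldsymbol\zeta_n\sim N\big(\mathbf 0,a_n^2(\mathbf I-\mathbf u_n\mathbf u_n^{\rm T})\big).
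\end{equation}
The process can be generated from an i.i.d.\ sequence $\xi=(\xi_n)$ and independent Gaussian vectors. So \eqref{step} remains valid when we condition on all of $\xi$.

Let $\omega=Q^{-\delta/4}$. Call $\xi$ \emph{regular} up to time $n$ if every integer interval $I\subset[0,n]$ satisfies
\[
\mu|I|/2-\omega\le\sum_{m\in I}\tau_m\le2\mu|I|+\omega .
\]
Then $\tau_m\le2\omega$. By Chernoff's bound, regularity fails with probability at most $2(n+1)^2e^{-\omega/4\mu}$.

Fix $\xi$. An \emph{isolated tap} $k$ is the following controlled process. At time $m$, a controller that has seen the past chooses $V_m>h_m^2$, where $h_m=w_m-s_k$. Then
\[
y_m=w_m-\tau_mh_m+\zeta_m,\qquad\zeta_m\sim N\big(0,\mu\tau_m(V_m-h_m^2)\big),\qquad w_{m+1}=\Phi_m(y_m),
\]
where $\Phi_m$ is computed from the errors $e_i=\xi_i\sqrt{V_i}$.

\begin{lemma}\label{dec}
Let $X_k\in[0,1]$ be a Borel function of $(V_m,y_{k,m})_{m<n}$. Suppose that $\E X_k\le p_k$ for the isolated tap $k$ under every controller. Then, in the actual filter,
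\[
\PP\Big(\sum_kX_k\ge2\sum_kp_k+t\ \Big|\ \xi\Big)\le e^{-t/2}.
\]
\end{lemma}

\begin{proof}
By \cite[Theorem 1]{CDP}, a Gaussian vector $\mathbf y$ with covariance $\Sigma\preceq2\,{\rm diag}(\Sigma)$ satisfies $\E\prod_kf_k(y_k)\le\prod_k(\E f_k(y_k)^2)^{1/2}$ for measurable $f_k\ge0$. For $\Sigma=\mathbf I-\mathbf u\mathbf u^{\rm T}$ with $\|\mathbf u\|<1$, the condition reads
\[
2\sum_kc_k^2\le\|\mathbf z\|^2+\Big(\sum_kc_k\Big)^2\quad\text{for all }\mathbf z,\qquad c_k=u_kz_k .
\]
It holds because $\|\mathbf z\|\ge\sum|c_k|$ and $(\sum|c_k|)^2+(\sum c_k)^2\ge2\sum c_k^2$.

Let $U_{k,m}$ be the supremum over controllers of the conditional mean of $1+2X_k$, given the history of the isolated tap before $V_m$ is chosen. In a finite-horizon Borel control problem with bounded payoff, these value functions are universally measurable and obey the dynamic programming recursion \cite[Chapter 8]{BS}. Evaluated along the actual filter, each $U_{k,m}$ is therefore a supermartingale. By \eqref{step} and the inequality above, so is $\prod_kU_{k,m}^{1/2}$. Since $e^x\le1+2x$ on $[0,1]$,
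\[
\E\exp\Big(\tfrac12\sum_kX_k\Big)\le\prod_k(1+2p_k)^{1/2}\le\exp\Big(\sum_kp_k\Big).
\]
Markov's inequality completes the proof.
\end{proof}

For an actual or isolated tap, define
\[
\Pi_{j,m}=\prod_{j\le i<m}(1-\tau_i),\qquad Z_{j,m}=\sum_{j\le i<m}\Pi_{i+1,m}\zeta_i .
\]
Whenever a range is prescribed for $V_m$, the tap is stopped, and $\zeta_m$ is set to zero, from the first time that $V_m$ leaves the range.

\begin{lemma}\label{noise}
Let $\xi$ be regular, prescribe $V_m\le\bar V$, and fix $\gamma\in(0,1)$. Then
\begin{align}
\PP\Big(\max_{j\le m}|Z_{j,m}|\ge t\Big)&\le2\exp\big(-t^2/5\mu\bar V\big),\label{N1}\\
\PP\Big(\max_{j\le i\le m}|Z_{j,i}|\ge t\Big)&\le C\big(1+\mu(m-j)\big)\exp\big(-(1-\gamma)t^2/\mu\bar V\big),\label{N2}
\end{align}
where $m$ is fixed in \eqref{N1}, and $j$ and $m$ are fixed in \eqref{N2}.
\end{lemma}

\begin{proof}
For fixed $j$ and $m$, the sequence $M_i=\Pi_{i,m}Z_{j,i}$ is a martingale with conditionally Gaussian increments. Their variances sum to at most $\mu\bar V\sum_i\tau_i\Pi_{i+1,m}^2\le\mu\bar V/(2-2\omega)$, because $\Pi_{i+1,m}^2-\Pi_{i,m}^2=\tau_i(2-\tau_i)\Pi_{i+1,m}^2$. Thus
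\[
\PP(\max_i|M_i|\ge t)\le2\exp\big(-(1-\omega)t^2/\mu\bar V\big).
\]
Taking $j=0$ and using $Z_{i,m}=M_m-M_i$ gives \eqref{N1}. For \eqref{N2}, cut $[j,m]$ into pieces of $\lfloor\gamma/10\mu\rfloor$ steps. Within each piece $\Pi\ge1-\gamma/4$. Apply the bound with $m$ replaced by the end of each piece.
\end{proof}

\section{Proof of Theorem \ref{T1}}\label{AppB}

Let $\mathcal C_S=\{k:0<s_k^2\le(1-\delta)\mu\ell V^\star_{-\delta}\}$, so that $V^\star_{-\delta}=P_v+\sum_{k\in\mathcal C_S}s_k^2$. Set
\begin{gather*}
\underline V=(1-\delta/2)V^\star_{-\delta},\qquad\theta=\mu\underline V,\qquad b^2=(1-\delta/3)\ell\theta,\qquad B=2\sqrt{\mu KP_v}\,\ln L,\\
N=\Big\lfloor\frac{P_v}{B^2}\Big\rfloor,\qquad r=\frac{b\mu N}{\ln^3L},\qquad N'=\Big\lfloor\frac{r^2}{4\mu B^2}\Big\rfloor,\qquad J=\big\lceil(L/Q)^{1-\delta/4}\big\rceil .
\end{gather*}
Each of $b,B,r$ equals $\sqrt{\mu P_v}\,L^{o(1)}$, and each of $N,N'$ equals $QL^{o(1)}$. For $k\in\mathcal C_S$ we have $s_k^2\le(1-\delta/2)\ell\theta$, so $b-s_k\ge cb$.

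Fix $n\le\exp(Q^{1-\delta})$. We bound the probability of the event $\mathcal E_n$ that $\xi$ is regular, $V_m\in[\underline V,KP_v]$ for all $m<n$, and $V_n<\underline V$. On this event,
\[
\sum_{k\in\mathcal C_S}\big(s_k^2-(s_k-w_{k,n})^2\big)>\frac{\delta V^\star_{-\delta}}2\ge\frac{\delta Qb^2}{2\nu}.
\]
Each term is at most $\min\{b^2,2b(w_{k,n})_+\}$. With $c_0=\min\{1,\delta/6\nu\}$, it follows that
\begin{equation}\label{many}
\#\{k\in\mathcal C_S:w_{k,n}\ge c_0b\}\ge c_0Q\quad\text{on }\mathcal E_n .
\end{equation}

Consider the windows $W_i=[n-(i+2)N,\,n-iN]\cap[0,n]$ for $0\le i\le J$. Say that tap $k$ \emph{escapes} in a window $W$ if both of the following hold:
\begin{itemize}
\item $|h_{k,m}|\le B$ for all $m\in W$;
\item $w_{k,m}\le0$ at some $m\in W$, and $w_k\ge r$ at $N'$ or more later times in $W$.
\end{itemize}
We show that most taps counted in \eqref{many} must escape, and then that few taps do.

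\medskip\noindent\emph{Step 1: A small tap returns to zero.}
Fix a regular $\xi$ and an isolated tap with $s=s_k$, $k\in\mathcal C_S$. Prescribe $V_m\in[\underline V,KP_v]$. If $w_{j+1},\dots,w_m>0$, then $w_{i+1}\le y_i$ for $j\le i<m$, and so
\begin{equation}\label{dom}
w_m\le\Pi_{j,m}w_j+(1-\Pi_{j,m})s+Z_{j,m}.
\end{equation}
Apply this, or its mirror image, from the last time before $m$ at which the tap was zero or had the opposite sign. By \eqref{N1}, w.o.p.\ $|h_m|\le B$ in all the windows.

Define a concave increasing function by $f(0)=0$ and
\[
f'(t)=\exp\big(\min\{(b-t)_+,\,b+\sqrt\theta\}^2/\theta\big).
\]
Then $1\le f'\le\Lambda$, where $\Lambda=e^{(b+\sqrt\theta)^2/\theta}=(L/Q)^{1-\delta/3+o(1)}$. We claim that one step from any $w>0$ satisfies
\begin{equation}\label{drift}
\E f(y)\le f(w)-\tau f'(w)(b-s)/2 .
\end{equation}
For $w\ge(b+s)/2$, this follows from concavity and $\E y=w-\tau(w-s)$.

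For $w<(b+s)/2$, the variance of $y$ is at least $\tau\mu(\underline V-b^2)=(1-o(1))\tau\theta$. By concavity we may reduce it to this value. For $|t-w|\le\sqrt\theta/\ell$ we have $f''(t)=-(2+o(1))(b-w)f'(w)/\theta$. Since $\tau\le2\omega$,
\[
\E\big[(y-w)^2;\ |y-w|\le\sqrt\theta/\ell\big]\ge(1-o(1))\tau\theta .
\]
Outside this range the Taylor remainder is nonpositive. Hence
\[
\E f(y)-f(w)\le\tau f'(w)\big[(s-w)-(1-o(1))(b-w)\big],
\]
which proves \eqref{drift}.

Suppose that $w_j\in(0,\bar w)$. Let $T$ be the exit time from this interval, capped at $j+M$ with $M$ polynomial in $L$. We have $\min\{w_T,y_{T-1}\}\ge-|\zeta_{T-1}|$ and $\E\max_{j\le m<j+M}|\zeta_m|\le B\sqrt\omega$. Optional stopping, with $w_T$ replaced by this minimum, gives
\[
cb\ \E\sum_{j\le m<T}\tau_mf'(w_m)\le f(w_j)+\Lambda B\sqrt\omega .
\]
We use this twice, with $\mu M\ge L^{-o(1)}$. For $\bar w=2B$, the probability of staying for $M$ steps is at most $C\Lambda B/(b\mu M)$. For $\bar w=2r$, we have $f'(0)/f'(2r)\to1$ and $\Lambda/f'(0)=L^{o(1)}$, so it is at most $Cr/(b\mu M)=CN/(M\ln^3L)$.

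In each case choose $M$ so that the bound is $1/2$, and iterate. It follows that w.o.p., within the windows, the tap never stays in $(0,2B)$ for $JN/2$ steps and never stays in $(0,2r)$ for $N/2$ steps.

\medskip\noindent\emph{Step 2: A small tap far from zero has escaped.}
Suppose that $w_n\ge c_0b$, which exceeds $2r$. Let $m$ be the last time before $n$ with $w_m\le0$, and let $m'$ be the first later time with $w_{m'}\ge2r$. By Step 1, w.o.p.\ $n-m\le JN$ and $m'-m\le N$. So $[m,m']$ lies in some $W_i$.

Over an interval $[j,j']$ of at most $N'$ steps, $(1-\Pi_{j,j'})s\le3\mu N'b=o(r)$. Also, $Z_{j,j'}$ is sub-Gaussian with variance proxy $3\mu^2N'KP_v\le r^2/\ln^2L$. By \eqref{dom}, w.o.p.\ the tap needs more than $N'$ steps to rise from below $r$ to $2r$. Therefore it escapes in $W_i$.

Apply Lemma \ref{dec} to the indicators that the controls stay in range before $n$, that $w_{k,n}\ge c_0b$, and that tap $k$ does not escape. Each has $p_k=o(1)$. By \eqref{many}, at least $c_0Q/2$ taps of $\mathcal C_S$ escape on $\mathcal E_n$, apart from an event of probability $e^{-cQ}$.

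\medskip\noindent\emph{Step 3: The zero taps constrain the attractor.}
We no longer condition on $\xi$. Fix a window $W=[t,t']$ and condition on the past at time $t$. For a given error sequence and $m\in W$, define a test chain by
\[
\hat w_m=0,\qquad\hat w_{i+1}=\Phi_i(\hat w_i+\mu e_iG_i),
\]
where the $G_i$ are independent standard normals. Let $p(W)$ be the maximum over $m$ of the probability that $\hat w\ge r$ at $N'$ or more times in $(m,t']$. It is a function of the errors only. Call $W$ \emph{closed} if $p(W)\le\bar p$, where $\bar p=(Q/L)^{1-\delta/10}$.

Consider the reference law under which the errors in $[t,t')$ are i.i.d.\ $N(0,KP_v)$ and independent of the inputs. The true conditional density of $e_m$ is at most $(2\pi P_v)^{-1/2}$. On $\mathcal E_n$ we have $\sum_{t\le m<t'}e_m^2\le5NKP_v$. There the likelihood ratio of the true law to the reference law is at most $K^Ne^{5N/2}=\exp(QL^{o(1)})$.

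Under the reference law, the taps are independent given the errors. From the maximizing time $m$ onward, each tap or its negative dominates a copy of the test chain, because $\Phi_i$ is odd and monotone. Suppose that $W$ is not closed. By Chernoff's bound, except with probability $e^{-L\bar p/10}$, at least $L\bar p/3$ taps of $\mathcal C_0$ have magnitude at least $r$ at $N'$ or more times in $W$.

However, if $V_m\le KP_v$ on $W$, there are at most $(2N+1)KP_v/(N'r^2)=QL^{o(1)}$ such taps. The quantity $L\bar p=Q(L/Q)^{\delta/10}$ exceeds both this number and the log-likelihood ratio by a power of $L$. Hence all windows are closed on $\mathcal E_n$, apart from an event of true probability $(J+1)e^{-Q}$.

\medskip\noindent\emph{Step 4: Few taps escape in closed windows.}
Let $A\subset\mathcal C_S$ have at most $j_0=\lceil Q^{1-\delta/2}\rceil$ elements. Let $E_A$ be the event that $W$ is closed and every tap of $A$ escapes in $W$. Let $\PP_A$ be the law under which, during $W$, the errors are generated without the taps of $A$:
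\[
e_m=\tilde v_m-\sum_{k\notin A}h_{k,m}x_{k,m},\qquad\tilde v_m\sim N(0,P_v).
\]
Under $\PP_A$, these errors are independent of the inputs of the taps in $A$. From its first nonpositive value in $W$ onward, each such tap is dominated by a test chain. Thus $\PP_A(E_A)\le\bar p^{|A|}$.

Let $o_m=\sum_{k\in A}\bar h_{k,m}x_{k,m}$, where $\bar h_{k,m}$ is $h_{k,m}$ clipped to $[-B,B]$. On $E_A$, the likelihood ratio of the true law to $\PP_A$ equals
\[
\mathcal L=\prod_{t\le m<t'}\exp\big(-(2\tilde v_mo_m+o_m^2)/2P_v\big).
\]
Take $q=10/\delta$, and note that $q^2|A|B^2/P_v\to0$. The conditional $q$th moment of each factor is at most
\[
(1-q^2|A|B^2/P_v)^{-1/2}\le\exp(q^2|A|B^2/P_v).
\]
There are at most $2N\le2P_v/B^2$ factors. H\"older's inequality gives
\begin{equation}\label{cav}
\PP(E_A\mid\text{past at }t)\le\pi_0^{|A|},\qquad\pi_0=e^{2q}\bar p^{\,1-1/q}\le e^{2q}(Q/L)^{1-\delta/5}.
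\end{equation}

Windows whose indices have the same parity share no steps, so the bounds \eqref{cav} multiply across them. If $c_0Q/2$ taps escape, then $c_0Q/4$ of them do so in windows of one parity. Count the sets of $j_0$ such taps, with one window assigned to each tap. By Markov's inequality, the probability that $c_0Q/2$ taps escape in closed windows is at most
\[
2\binom Q{j_0}\binom{\lceil c_0Q/4\rceil}{j_0}^{-1}\big((J+1)\pi_0\big)^{j_0}\le2\big(8(J+1)\pi_0/c_0\big)^{j_0}\le e^{-j_0},
\]
because $J\pi_0=O((Q/L)^{\delta/20})$.

Steps 2--4 give $\PP(\mathcal E_n)\le2e^{-j_0}$. Since $V_0\ge V^\star_{-\delta}$, the theorem follows by summing over $n\le\exp(Q^{1-\delta})$ and adding the probability that $\xi$ is not regular. \qed

\section{Proof of Theorem \ref{T2}}\label{AppC}

From now on the attractor is \eqref{hard}, and the initial state is arbitrary. Define
\[
\mathcal R(\mathbf w)=\|\mathbf w-\mathbf s\|^2+\Big(\sum_{k\in\mathcal C_0}|w_k|\Big)^2\le(L+1)\|\mathbf w-\mathbf s\|^2 .
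\]
The next two lemmas are uniform in $\mathbf w_0$ and $\bar V$. The first is proved in Appendix \ref{AppD}.

\begin{lemma}\label{birth}
Fix $\eta',\chi\in(0,1)$, and let $s_k^2\ge\mu\ell\bar V$. Then w.o.p., before time $L^{1+\chi}/2$, either $V_m$ is outside $[\eta'\bar V,\bar V]$ at some time, or tap $k$ is non-zero at $\lceil\mu^{-1}\ln^2L\rceil$ consecutive times.
\end{lemma}

\begin{lemma}\label{round}
Fix $\eta\in(0,1/10]$, and put $\chi=\eta(1-\beta)/4$ and $N_0=\lceil L^{1+\chi}\rceil$. There is a constant $C_1\ge1$ such that w.o.p., for every $1\le n\le N_0$ with $V_0,\dots,V_{n-1}\le\bar V$,
\[
V_n\le F_\eta(\bar V)+\eta\bar V+C_1\mathcal R(\mathbf w_0)\one\{n<N_0\}.
\]
\end{lemma}

\begin{proof}
Put $\theta=\mu\bar V$ and $B=\sqrt\theta\ln L$, and note that $Q\theta=\nu\bar V/\ell=o(\bar V)$. Fix a regular $\xi$ and prescribe $V_m\le\bar V$. Let $Z^*_{k,m}=\max_{j\le m}|Z_{j,m}|$, computed for tap $k$. By \eqref{N1} and Lemma \ref{dec}, applied to $\min\{(Z^*_{k,m}/B)^2,1\}$, w.o.p.\ for all $m\le N_0$,
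\begin{equation}\label{Z}
\max_kZ^*_{k,m}\le B,\qquad\sum_{k\notin\mathcal C_0}(Z^*_{k,m})^2\le CQ\theta .
\end{equation}
Let $j$ be the last time in $[0,n]$ at which tap $k$ is zero, with $j=0$ if there is none. The threshold has no effect after that time, so
\begin{equation}\label{last}
h_{k,n}=\Pi_{j,n}h_{k,j}+Z_{j,n}.
\end{equation}

\emph{Zero coefficients.} Let $\phi$ be the standard normal density. Let $y$ be Gaussian with nonnegative mean and variance at most $a_m^2$. Then $\E\Phi_m(y)\le\E y$, since the discarded symmetric interval contributes a nonnegative amount to the mean. By monotonicity, the negative part satisfies $\E\Phi_m(y)_-\le a_m\phi(\lambda)$. By symmetry, for a mean of either sign,
\begin{equation}\label{parts}
\E\,\Phi_m(y)_\pm\le(\E y)_\pm+a_m\phi(\lambda).
\end{equation}
For an isolated tap with $s_k=0$, the mean of $|w_n|$ on the event that it has not been stopped is therefore at most
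\[
\Pi_{0,n}|w_0|+2\phi(\lambda)\sum_{m<n}\Pi_{m+1,n}\sqrt{\tau_m\theta}\ \le\ \Pi_{0,n}|w_0|+C\sqrt\theta\,e^{-\lambda}Q/L .
\]
Here we used Cauchy--Schwarz with $\sum_m\Pi_{m+1,n}\tau_m\le1$ and $\sum_m\Pi_{m+1,n}\le C/\mu$, and then $\phi(\lambda)\le C\sqrt\mu\,e^{-\lambda}Q/L$. Let $\rho_n=\Pi_{0,n}\sum_{k\in\mathcal C_0}|w_{k,0}|$. Lemma \ref{dec} gives, w.o.p.,
\[
\sum_{k\in\mathcal C_0}\min\{|w_{k,n}|,B\}\le2\rho_n+CQ\sqrt\theta\,e^{-\lambda}+B\ln^2L .
\]
By \eqref{Z} and \eqref{last}, $w_{k,n}^2\le2\Pi_{0,n}^2w_{k,0}^2+2B\min\{|w_{k,n}|,B\}$. Since $e^{-\lambda}\ln L\to0$,
\begin{equation}\label{zero}
\sum_{k\in\mathcal C_0}w_{k,n}^2\le4\rho_n^2+o(Q\theta).
\end{equation}

\emph{Large coefficients.} Call tap $k$ large if $s_k^2>(1+\eta)\ell\theta$, and let $\gamma=\eta/10$. By the energy of a set of taps we mean the sum of their $s_k^2$.

A large tap is \emph{upset} if $|Z_{0,m}|>(1-\gamma)s_k$ for some $m\le N_0$. Since $(1-\gamma)^3(1+\eta)\ge1+\eta/2$, inequality \eqref{N2} bounds the probability of this event by
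\[
C\mu N_0(Q/L)^{1+\eta/2}=L^{-\chi+o(1)} .
\]
By Lemma \ref{dec}, w.o.p.\ at most $QL^{-\chi/2}+\ln^2L$ taps are upset. Each has $s_k\le2B$ by \eqref{Z}, so their energy is $o(Q\theta)$.

A large tap is \emph{settled} at time $m$ if $|h_{k,m}-Z_{0,m}|\le\gamma s_k/2$. If it is settled and not upset, then
\[
y_{k,m}=s_k+Z_{0,m+1}+(1-\tau_m)(h_{k,m}-Z_{0,m})\ge\gamma s_k/2>\lambda a_m,
\]
because $a_m^2\le2\omega\theta$. So it remains settled and non-zero from time $m$ onward. The large taps not settled at time $0$ have energy at most $4\|\mathbf h_0\|^2/\gamma^2$. Hence the large taps that are zero at some time in $[0,n]$ have energy at most $C\|\mathbf h_0\|^2+o(\bar V)$.

Now let $n=N_0$ and $\eta'=\eta\gamma^2/20$. Suppose first that $V_m<\eta'\bar V$ for some $m\le N_0/2$. By \eqref{Z}, the large taps not settled at time $m$ have energy at most $8\gamma^{-2}(\eta'\bar V+CQ\theta)\le\eta\bar V/2$. Otherwise Lemma \ref{birth} gives every large tap a long non-zero run before time $N_0/2$. During the run, $h_{k,m}-Z_{0,m}$ starts with magnitude at most $\sqrt{\bar V}+B$ and is multiplied by at most $\exp(-\frac13\ln^2L)$. So every large tap becomes settled. In both cases, the large taps that are zero at some time in $[N_0/2,N_0]$ have energy at most $\eta\bar V/2+o(\bar V)$.

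\emph{Synthesis.} In \eqref{last}, either $j=0$ or $|h_{k,j}|=s_k$. The non-zero coefficients that are not large have energy $F_\eta(\bar V)-P_v=O(\bar V)$. By \eqref{Z}, the terms $Z_{j,n}$ change the norm of $\mathbf h_n$ on the support by $o(\sqrt{\bar V})$. Together with \eqref{zero} and the bound on large taps, this proves the case $n<N_0$. For $n=N_0$, all factors $\Pi_{j,n}$ with $j\le N_0/2$ are superpolynomially small, while $|h_{k,j}|\le\sqrt{\bar V}$. Those terms and $\rho_n^2$ contribute $o(\bar V)$, and the claim follows.
\end{proof}

We now prove the theorem. Let $\eta=\delta/10$ and $V_*=(1+\delta/2)V^\star_\delta$. Since $F_\eta(V)=F_\delta(\frac{1+\eta}{1+\delta}V)$, inequality \eqref{Fmax} gives
\begin{equation}\label{contract}
F_\eta(V)+\eta V\le\Big(\frac1{1+\delta/2}+\eta\Big)V\le(1-\eta)V\qquad\text{for }V\ge V_* .
\end{equation}
Put $\bar V_0=V_*+C_1\mathcal R(\mathbf w_0)/\eta$ and $\bar V_j=\max\{V_*,(1-\eta)^j\bar V_0\}$. Over a polynomial horizon, w.o.p.\ Lemma \ref{round} holds simultaneously for every starting time and every level $\bar V_j$ that we use.

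Apply the lemma at level $\bar V_0$ from time $(n-N_0)_+$. Induction on $n$ gives $V_n\le\bar V_0$ throughout. With $\mathbf w_0=\mathbf 0$ and $\delta=1/2$, this is the last assertion of the theorem. Next apply it at level $\bar V_{j-1}$ from time $n-N_0$. By \eqref{contract}, induction on $j$ gives $V_n\le\bar V_j$ for $n\ge jN_0$.

Let $\bar N=N_0\lceil3\eta^{-1}\ln L\rceil\le L^{1+\delta}$ and $U_n=\max\{V_n,V_*\}$. We have shown that, from any initial state, w.o.p.
\begin{equation}\label{epoch}
\max_{n\le2\bar N}U_n\le L^2U_0,\qquad\max_{\bar N\le n\le2\bar N}U_n\le V_*+U_0/L .
\end{equation}
Let $\pi_L$ be the supremum of the failure probability over initial states.

It remains to pass to expectations. Since $\|\mathbf w_{n+1}-\mathbf w_n\|\le a_n(\|\mathbf x_n\|+\lambda\sqrt L)$,
\[
U_{n+1}/U_n\le\big(1+\mu|\xi_n|(\|\mathbf x_n\|+\lambda\sqrt L)\big)^2 .
\]
The right sides are i.i.d., and each fixed moment is polynomial in $L$. In particular, $G=\sup_{\mathbf w_0}\E\max_{n\le2\bar N}(U_n/U_0)^2$ is finite. Let $T$ be the first time with $U_T>L^2U_0$. By Cauchy--Schwarz,
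\[
\E[U_T^2;\,T\le2\bar N]\le L^{C}\sqrt{\pi_L}\,U_0^2\le U_0^2/2 .
\]
The strong Markov property gives $G\le L^4+G/2$, so $G\le2L^4$. By \eqref{epoch}, for $\bar N\le n\le2\bar N$,
\[
\E U_n\le V_*+U_0/L+\sqrt{G\pi_L}\,U_0\le V_*+2U_0/L .
\]
Iterating, $\E U_n\le V_*/(1-2/L)+(2/L)^{\lfloor n/\bar N\rfloor}U_0$ for all $n\ge\bar N$. For $\mathbf w_0=\mathbf 0$ we have $U_0\le V_*+\|\mathbf s\|^2$, and the theorem follows. \qed

\section{Proof of Lemma \ref{birth}}\label{AppD}

We work with the actual filter, without conditioning on $\xi$, and drop the index $k$. Put
\[
b=\sqrt{\mu\ell\bar V}\le s,\qquad H=\mu\sqrt{\bar V}\ln^3L,\qquad R=\lceil\ln^{10}L\rceil .
\]
Let $T$ be the first time at which $w_m\ge b$ or $V_m\notin[\eta'\bar V,\bar V]$, capped at $L^2$. We shall prove that
\begin{equation}\label{ET}
\E T\le L^{1+o(1)}\quad\text{from every initial state.}
\end{equation}

This suffices. If $w_j\ge b$, then $w_m\ge b+Z_{j,m}$ until the tap is thresholded. By \eqref{N2} with $t=b/2$, with probability $1-o(1)$ the tap stays above $b/2$ for $\lceil\mu^{-1}\ln^2L\rceil$ steps, unless $V_m$ leaves its range first. So a period of $L^{1+o(1)}$ steps produces one of the two outcomes with conditional probability at least $1/3$. There are $L^{\chi-o(1)}$ such periods.

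For $m<T$, the increment $\Delta_m=y_m-w_m$ equals $\mu\sqrt{V_m}\,\xi_mx_m$. Given the past, $\xi_m$ and $x_m$ are standard normals with correlation $(s-w_m)/\sqrt{V_m}\ge0$. Their joint upper-tail probabilities are thus at least the products of the marginal ones. In particular,
\begin{equation}\label{inc}
\E[\Delta_m\mid\text{past}]\ge0,\qquad\E[(\Delta_m)_+^2\mid\text{past}]\ge c\mu^2\bar V .
\end{equation}
Also, w.o.p.\ $|\Delta_m|\le H$ and $\lambda a_m\le H$ for all $m<T$. The exceptions contribute superpolynomially small terms to the expectations below, which we absorb in the constants.

Let $X_m=(w_m-H)_+$. If $\lambda a_m\le H$, then $X_{m+1}=(w_m+\Delta_m-H)_+$. So, up to those exceptions, $X$ and $X^2$ are submartingales until $T$, and they are bounded by $2b$ if $T>0$. We count the steps before $T$ in three classes.

\medskip\noindent\emph{High steps: $w_m\ge H$.}
Here $X_{m+1}^2\ge X_m^2+2X_m\Delta_m+(\Delta_m)_+^2$. By \eqref{inc}, the expected number of high steps is at most $Cb^2/(\mu^2\bar V)=C\ell/\mu$.

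\medskip\noindent\emph{Low steps: $w_m<-\mu b$.}
Let $Y_m=\ln(1+(w_m)_-/b)$. If $T>0$, then $Y_0\le\ln L$. By \eqref{parts}, Jensen's inequality and $s\ge b$, for every $m<T$,
\[
\E[Y_{m+1}\mid\text{past},\xi_m]\le(Y_m-\tau_m)_++a_m\phi(\lambda)/b .
\]
The last term has conditional mean at most $\mu Q/L$. At a low step, $\min\{Y_m,\tau_m\}$ has conditional mean at least $c\mu$. So the expected number of low steps is at most $C\mu^{-1}\ln L+C(Q/L)\E T$.

\medskip\noindent\emph{Middle steps: $-\mu b\le w_m<H$.}
We claim that, with conditional probability at least $p=\sqrt\mu\,(Q/L)L^{-o(1)}$, the tap reaches $2H$ or time $T$ arrives within $R+1$ steps.

Let $\Xi=(\ln L)^{1/3}$ and $H_0=\lambda\mu\Xi\sqrt{\eta'\bar V}$. By the choice of $\lambda$, the event $\{x_m>\lambda+1,\ \xi_m>\Xi\}$ has probability at least $\sqrt\mu\,(Q/L)L^{-o(1)}$. On it $a_m>\mu b$, and so $w_{m+1}>\lambda a_m\ge H_0$.

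If $w_{m+1}<2H$, add the subsequent increments to it without thresholding. Stop at the first of the following:
\begin{itemize}
\item the sum leaves $(H_0/2,2H)$, or time $T$ arrives;
\item a step with $|\xi_i|>\Xi\sqrt{\eta'}/2$ has been taken;
\item $R$ steps have been taken.
\end{itemize}
Unless the sum exits downward or the second case occurs, it agrees with the tap, because the thresholds are at most $H_0/2$.

The sum is a submartingale that w.o.p.\ stays below $3H$. Hence it avoids the downward exit with probability at least $H_0/7H\ge\ln^{-3}L$. The second case has probability at most $2Re^{-\eta'\Xi^2/8}=o(\ln^{-4}L)$. Applying \eqref{inc} to the square of the sum shows that the third case has probability at most $CH^2/(R\mu^2\bar V)=O(\ln^{-4}L)$. This proves the claim.

Select middle steps greedily, at least $R+1$ apart. With conditional probability at least $p$, each selected step starts an interval in which $X$ rises from $0$ to $H$ or time $T$ arrives. These intervals are disjoint, $T$ arrives only once, and the expected total increase of $X$ is at most $2b$. So the expected number of middle steps is at most
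\[
C(R+1)(b/H+1)/p=\frac{L^{1+o(1)}}{\mu Q}=L^{1+o(1)} .
\]

Adding the three counts gives $\E T\le L^{1+o(1)}+o(1)\E T$. This proves \eqref{ET} and the lemma. \qed

\end{document}
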